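# How much can first-order optimality conditions accelerate non-commutative optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the semidefinite programming (SDP) hierarchy for non-commutative polynomial optimization, strengthened with the state and operator optimality conditions of Araújo, Klep, Garner, Vértesi and Navascués, and we determine how large the resulting speed-up can be. If the state optimality conditions make the hierarchy exact at a finite level, then level $K$ of the original hierarchy has error $O(K^{-c})$ for some $c>0$. If both types of conditions together make it exact, the error is $O((\log K)^{-c})$. When the dual optimum is attained, these rates become exponential and polynomial, respectively. All four statements are sharp. In terms of the size of the strengthened SDP, the level needed to match it can be doubly exponential for state optimality and triply exponential for operator optimality, but no larger. We also construct local $n$-qubit Hamiltonians whose ground state energy is found at a constant level with the state optimality conditions, but only at level $\Omega(n)$ without them.

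## 1 Introduction

Ground state energies and maximal quantum violations of Bell inequalities are both instances of non-commutative polynomial optimization (NPO). In such a problem one minimizes the expectation value of a polynomial in operators that obey polynomial constraints. For bounded operators, a hierarchy of SDP relaxations converges to the solution [2, 3], although often slowly. We call it the *vanilla* hierarchy.

Araújo, Klep, Garner, Vértesi and Navascués [1] proposed to add first-order optimality conditions to these relaxations. Their *state* optimality conditions, found independently by Fawzi, Fawzi and Scalet [4], express that the optimal state is a ground state. Their *operator* optimality conditions generalize those of Karush, Kuhn and Tucker (KKT). Numerically, the gain can be substantial [1, 5].

In this paper we ask how large it can be. Suppose that the strengthened hierarchy is exact at a finite level. How slow can the vanilla hierarchy have been? We prove that its error at level $K$ obeys the following bounds, with a problem-dependent $c>0$.

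| Conditions added | Exact at a finite level | Exact, with dual attainment |
|---|---|---|
| State | $O(K^{-c})$ | $O(e^{-cK})$ |
| State and operator | $O((\log K)^{-c})$ | $O(K^{-c})$ |

For each entry, there are problems that converge this slowly with $c$ arbitrarily small.

The bounds come from a procedure that converts any dual solution of the strengthened SDP, optimal or not, into ordinary sums of squares. The dual solution defines a positivity-preserving flow on Gram matrices, along which the certified bound improves exponentially in time. For state optimality the degree grows linearly along the flow, while for operator optimality it can grow exponentially. We use the geodesic flow of a hyperbolic surface to show that this exponential growth cannot be avoided.

For commuting variables, optimality conditions lead to finite convergence under a regularity assumption [6], and the vanilla hierarchy always has a polynomial rate [7]; see [8] for recent optimal bounds. The logarithmic entry of the table is therefore a non-commutative phenomenon. For non-commuting variables, rates are known for the Pauli algebra [9, 10], and there are nonlocal games for which no level is exact [11]. We know of no earlier quantitative comparison of the vanilla and strengthened hierarchies.

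Two ideas are borrowed. The link between ground states and dissipative perturbations is well known, see for instance [4, 12]. Flows along polynomial vector fields are used qualitatively in [1, Lemma 4.3].

**Guide to the paper.** Section 2 defines the three hierarchies. Section 3 shows how to remove the optimality conditions from a certificate, and Section 4 shows that the cost of doing so is optimal. Section 5 treats many-body systems and Bell inequalities.

## 2 Background on non-commutative polynomial optimization

### 2.1 The vanilla hierarchy

Let $\mathbb C\langle x\rangle$ be the algebra of polynomials in finitely many Hermitian non-commuting variables $x_i$, and let $\mathbb C\langle x\rangle_d$ be its part of degree at most $d$. We write $\|a\|$ for the sum of the moduli of the coefficients of $a$. Given Hermitian polynomials $f,g_i,h_j$, consider

$$p^\star=\inf\{\langle\psi|f(X)|\psi\rangle:\ g_i(X)\ge0,\ h_j(X)=0\},\tag{2.1}$$

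where $X$ ranges over tuples of bounded Hermitian operators and $\psi$ over unit vectors.

Let $\Sigma_k$ be the cone of Hermitian polynomials that are sums of terms $a^*a$, $a^*g_ia$ and $ah_jb$, each of degree at most $2k$. Put $\Sigma=\bigcup_k\Sigma_k$. Level $k$ of the vanilla hierarchy is

$$p^k=\inf\{\sigma(f):\ \sigma(1)=1,\ \sigma(\Sigma_k)\ge0\},\tag{2.2}$$

where $\sigma$ is a Hermitian linear functional on $\mathbb C\langle x\rangle_{2k}$.

Throughout, the problem is assumed feasible and *Archimedean*, meaning that $R^2-x_i^2\in\Sigma$ for some $R$ and all $i$. Let $\gamma_0=1$, and let $\gamma_1,\gamma_2,\dots$ list the polynomials $g_i$, $h_j$ and $-h_j$. Rescaling variables and constraints changes none of the hierarchies, so in Sections 2 and 3 we take $R=1$ and $\|\gamma_i\|\le1$.

A *Gram matrix* is a block diagonal matrix $Z=\bigoplus_iZ_i$ with finitely many non-zero entries, each block being indexed by words. It represents the polynomial

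$$\operatorname{ev}(Z)=\sum_{i,v,w}(Z_i)_{vw}\,w^*\gamma_iv .$$

Thus $|a\rangle\langle a|$, placed in block $i$, represents $a^*\gamma_ia$. The degree of $Z$ is the length of the longest word that it uses, and $\|Z\|$ is the sum of the moduli of its entries. Note that $\|\operatorname{ev}(Z)\|\le\|Z\|$.

By polarization, every element of $\Sigma_k$ equals $\operatorname{ev}(Z)$ for some $Z\ge0$ of degree at most $2k$. Fix $B_i\ge0$ with $\operatorname{ev}(B_i)=1-x_i^2$. Put $\beta=\max_i\|B_i\|$, and let $r_0\ge1$ bound the degrees of $f$, the $\gamma_i$ and the $B_i$. If $Z\ge0$ has degree $D$, then $\operatorname{ev}(Z)\in\Sigma_{D+r_0}$.

We will use a standard fact in quantitative form.

**Lemma 2.1.** *Let $a$ be Hermitian, with $\deg a\le2D$ and $\|a\|\le\eta$. Then $\eta+a=\operatorname{ev}(Z)$ for some $Z\ge0$ with $\deg Z\le D+r_0$ and $\|Z\|\le(2+\beta D)\eta$.*

*Proof.* For a word $v$, the polynomial $1-v^*v$ telescopes into $\deg v$ terms $w^*(1-x_i^2)w$, where $w$ is a suffix of $v$. For words $u,v$ of degree at most $D$ and $|\zeta|=1$,

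$$2+\zeta u^*v+\bar\zeta v^*u=(u+\zeta v)^*(u+\zeta v)+(1-u^*u)+(1-v^*v).$$

The right-hand side has a positive Gram matrix of norm at most $4+2\beta D$. Apply this to each term of $a=\frac12\sum_w(a_ww+\bar a_ww^*)$, and add the constant $\eta-\|a\|$. ∎

### 2.2 Optimality conditions

The *state optimality conditions* at level $k$ are

$$\sigma([f,s])=0,\qquad\sigma\big(J^*fJ-\tfrac12\{f,J^*J\}\big)\ge0,\tag{2.3}$$

for all polynomials $s,J$ with $\deg s+\deg f\le2k$ and $2\deg J+\deg f\le2k$.

For a tuple $q$ of Hermitian polynomials, let $\delta_q$ be the derivation with $\delta_qx_i=q_i$. In the notation of [1], $\delta_qf=\nabla_xf(q)$. We call $q$ *admissible* if there are polynomials $s_i$ such that

$$\delta_q\gamma_i+s_i^*\gamma_i+\gamma_is_i\in\Sigma\quad\text{for all }i.\tag{2.4}$$

The *operator optimality conditions* at level $k$ demand that

$$\sigma(\delta_qf)\ge0\tag{2.5}$$

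whenever $q$, the $s_i$ and $\delta_qf$ have degree at most $2k$ and (2.4) holds with $\Sigma_k$ in place of $\Sigma$.

We denote by $p^k_{\rm st}$ the value of (2.2) with (2.3) added, and by $p^k_{\rm op}$ its value with both (2.3) and (2.5) added.

**Remark 2.2.** Condition (2.5) is the multiplier-free form of the *essential ncKKT conditions* of [1], which require no constraint qualification. The proof of [1, Theorem 4.1] obtains the multipliers, for every positive tolerance, by SDP duality from those inequalities (2.5) in which the $\delta_qh_j$ lie in the ideal of the equality constraints. Hence $p^k_{\rm op}$ is at least the value of the relaxation in [1].

Conversely, multipliers with tolerance $\epsilon$ yield each such inequality up to $O(\epsilon)$. Our examples only use inequalities of this kind.

## 3 Removing the optimality conditions

### 3.1 First-order certificates

**Definition 3.1.** A *certificate* for $\theta\in\mathbb R$ is an identity

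$$f-\theta=\operatorname{ev}(Y)+\mathcal G(f),\qquad Y\ge0,\tag{3.1}$$

where

$$\mathcal G(a)=\delta_qa+\sum_lJ_l^*aJ_l-G^*a-aG,\qquad G+G^*=\sum_lJ_l^*J_l,$$

together with identities that show $q$ to be admissible:

$$\delta_q\gamma_i+s_i^*\gamma_i+\gamma_is_i=\sum_{j,l}t_{ijl}^*\gamma_jt_{ijl}.\tag{3.2}$$

It is a *state certificate* if $q=0$. It has *degree* $r\ge r_0$ if $Y,q,J_l,G,s_i,t_{ijl}$ all have degree at most $r$. Its *size* is

$$\Lambda=1+\|Y\|+2\|G\|+\sum_l\|J_l\|^2+2\max_i\|q_i\|+\max_i\Big(2\|s_i\|+\sum_{j,l}\|t_{ijl}\|^2\Big).$$

The map $\mathcal G$ is the sum of a derivation and a Lindblad generator [13], and it satisfies $\mathcal G(1)=0$. A certificate for $\theta$ implies $p^k_{\rm op}\ge\theta$ for large $k$, and a state certificate implies $p^k_{\rm st}\ge\theta$. The converse holds in the following form.

**Proposition 3.2.** *For every $k$ there is $r=O(k+r_0)$ such that each $\theta<p^k_{\rm op}$ has a certificate of degree $r$, and each $\theta<p^k_{\rm st}$ has a state certificate of degree $r$.*

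*Proof.* Let $\mathcal D$ be the convex cone generated by the polynomials $i[s,f]$ with $s$ Hermitian, $J^*fJ-\frac12\{f,J^*J\}$ and $\delta_qf$ that occur at level $k$. Its elements have the form $\mathcal G(f)$, with $G=\frac12\sum_lJ_l^*J_l+is$.

By Lemma 2.1, $1$ is an interior point of $(\Sigma_{k+2r_0}+\mathcal D)\cap\mathbb C\langle x\rangle_{2k}$ among Hermitian polynomials. Suppose that $f-\theta$ lies outside this cone. A separating functional can then be normalized to $\sigma(1)=1$. It is feasible and has $\sigma(f)\le\theta$, so $p^k_{\rm op}\le\theta$. For $p^k_{\rm st}$, omit the terms $\delta_qf$. ∎

### 3.2 From certificates to sums of squares

**Theorem 3.3.** *Let $\theta$, with $|\theta|\le\|f\|+1$, have a certificate of degree $r$ and size $\Lambda$. Then, for all $K\ge6r$,*

$$p^K\ge\theta-C\,K^{-1/(40r\Lambda)}.\tag{3.3}$$

*For a state certificate,*

$$p^K\ge\theta-C\,e^{-K/(8r\Lambda)}.\tag{3.4}$$

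*Here $C=(1+\|f\|)\exp\big(O(\log^2(3+3\beta r))\big)$ does not depend on $\Lambda$.*

**Remark 3.4.** Letting $K\to\infty$ and using Proposition 3.2 gives $p^k_{\rm op}\le p^\star$. So all three hierarchies produce valid lower bounds.

To prove Theorem 3.3, we need two lemmas. The first lifts $\mathcal G$ to Gram matrices.

**Lemma 3.5.** *There is a linear map on Gram matrices, of the form*

$$\widehat{\mathcal G}(Z)=LZ+ZL^\dagger+\sum_\alpha T_\alpha ZT_\alpha^\dagger,\tag{3.5}$$

*that satisfies $\operatorname{ev}\circ\,\widehat{\mathcal G}=\mathcal G\circ\operatorname{ev}$ and raises degrees by at most $r$. If $\deg Z\le D$, with $D\ge1$, then*

$$\|\widehat{\mathcal G}(Z)-Z\|\le\Lambda D\|Z\|.$$

*For a state certificate the factor $D$ can be omitted.*

*Proof.* On block $i$, put $La=\delta_qa-s_ia-aG$. The Leibniz rule and (3.2) give

$$\mathcal G(a^*\gamma_ia)=(La)^*\gamma_ia+a^*\gamma_i(La)+\sum_l(aJ_l)^*\gamma_i(aJ_l)+\sum_{j,l}(t_{ijl}a)^*\gamma_j(t_{ijl}a).$$

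Take as the $T_\alpha$ the right multiplications by $J_l$ and the left multiplications by $t_{ijl}$, the latter acting from block $i$ to block $j$. The intertwining relation follows by linearity.

For the norm bound, apply (3.5) to matrix units and use $\|\delta_qw\|\le\deg(w)\max_i\|q_i\|$ for every word $w$. This is the only term that depends on $D$. ∎

Formally, the equation $\dot Z=\widehat{\mathcal G}(Z)-Z+Y$ carries a positive Gram matrix of $f-\theta+c$ to one of $f-\theta+ce^{-t}$. Its solution may have infinite degree, and the second lemma controls a truncation.

**Lemma 3.6.** *Let $f-\theta+c=\operatorname{ev}(W)$, where $W\ge0$ and $\deg W\le D$, with $D\ge r$. For an integer $\ell\ge1$, put $D'=D+\ell r$. Let $\lambda=\Lambda D'$, or $\lambda=\Lambda$ in the case of a state certificate, and let $\tau=\ell/(8\lambda)$. Then $f-\theta+c'=\operatorname{ev}(W')$, where $W'\ge0$, $\deg W'\le D'+2r$, and*

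$$c'\le e^{-\tau}c+e^{-\ell}\big(2\|W\|+\|f-\theta\|+1\big),$$

$$\|W'\|\le\Big(e^{\ell/8}+\big(2+\beta(D'+r)\big)e^{-\ell}\Big)(\|W\|+1).$$

*Proof.* Let $\Pi$ project onto the words of degree at most $D'$. On Gram matrices of that degree, define $\mathcal A(Z)=\Pi\,\widehat{\mathcal G}(Z)\,\Pi-Z$. This map has norm at most $\lambda$.

It also has the form (3.5), so it is the sum of a completely positive map and the generator of a group of congruences. By the Lie product formula, $e^{t\mathcal A}$ preserves positivity for $t\ge0$. Hence

$$Z:=e^{\tau\mathcal A}W+\int_0^\tau e^{t\mathcal A}Y\,dt=\sum_{j\ge0}\frac{\tau^j}{j!}U_j\ \ge0,$$

where $U_0=W$, $U_1=\mathcal AW+Y$, and $U_{j+1}=\mathcal AU_j$ for $j\ge1$. Since $\|Y\|\le\lambda$, we have $\|U_j\|\le\lambda^j(\|W\|+1)$. In particular, $\|Z\|\le e^{\ell/8}(\|W\|+1)$.

The projection plays no role in $U_0,\dots,U_\ell$, because their degrees never exceed $D'$. By (3.1),

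$$\operatorname{ev}(U_1)=\mathcal G(f)-(f-\theta+c)+\operatorname{ev}(Y)=-c.$$

As $\mathcal G(1)=0$, it follows that $\operatorname{ev}(U_j)=(-1)^jc$ for $1\le j\le\ell$. The remaining terms are controlled by

$$\sum_{j>\ell}\frac{(\ell/8)^j}{j!}\le8^{-\ell}e^{\ell}\le e^{-\ell}.\tag{3.6}$$

Therefore

$$f-\theta+c\sum_{j=0}^{\ell}\frac{(-\tau)^j}{j!}=\operatorname{ev}(Z)+a,$$

where $a$ is Hermitian, $\deg a\le2(D'+r)$, and $\|a\|\le\eta:=e^{-\ell}(\|W\|+1)$.

Add $\eta$ to both sides and apply Lemma 2.1 to $\eta+a$. This gives $W'$ with the stated degree and norm. Finally, $\tau\le\ell/8$, so by (3.6) the sum multiplying $c$ is within $e^{-\ell}$ of $e^{-\tau}$. Since $|c|\le\|W\|+\|f-\theta\|$, the bound on $c'$ follows. ∎

*Proof of Theorem 3.3.* Put $c_0=\theta+\|f\|$. By Lemma 2.1, $f-\theta+c_0=\operatorname{ev}(W_0)$, where $W_0\ge0$, $\deg W_0\le2r$ and $\|W_0\|\le(2+\beta r)\|f\|$.

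For a state certificate, apply Lemma 3.6 once, with $D=2r$ and $\ell=\lfloor K/r\rfloor-5$. Then $f-\theta+c'\in\Sigma_K$, with $c'=O\big((1+\beta r)(1+\|f\|)\big)\,e^{-\ell/(8\Lambda)}$. This is (3.4).

In the general case, apply the lemma repeatedly. At step $j=0,1,\dots$ take $\ell=2^j$ and $D=4\cdot2^jr$. Then $D'=5\cdot2^jr$ and $D'+2r\le4\cdot2^{j+1}r$, so the steps can be chained. Each of them has the same $\tau=1/(40r\Lambda)$. We obtain identities $f-\theta+c_j=\operatorname{ev}(W_j)$.

Put $w_j=\|W_j\|+1$ and $B=3+3\beta r$. The lemma gives $w_{j+1}\le Be^{2^j/8}w_j$, and hence $w_j\le w_0B^je^{2^j/8}$. Using $\tau\le1$, we find

$$e^{j\tau}c_j\le|c_0|+\sum_{i\ge0}e^{\,i+1-2^i}\big(2w_i+\|f-\theta\|\big).$$

The right-hand side is of the order stated for $C$, because $i\log(eB)\le2^{i-1}+\log^2(eB)$.

Choose the largest $j$ with $5\cdot2^jr\le K$. Then $f-\theta+c_j\in\Sigma_K$, and $e^{-j\tau}\le(K/10r)^{-\tau}\le2K^{-\tau}$. This is (3.3). ∎

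### 3.3 Limits on the speed-up

We can now prove the table of the introduction.

**Theorem 3.7.** *For an Archimedean problem, each of the following holds for some $c>0$.*

1. *If $p^\star$ has a state certificate, then $p^\star-p^K=O(e^{-cK})$.*
2. *If $p^k_{\rm st}=p^\star$ for some $k$, then $p^\star-p^K=O(K^{-c})$.*
3. *If $p^\star$ has a certificate, then $p^\star-p^K=O(K^{-c})$.*
4. *If $p^k_{\rm op}=p^\star$ for some $k$, then $p^\star-p^K=O((\log K)^{-c})$.*

*Proof.* Parts 1 and 3 are Theorem 3.3 with $\theta=p^\star$.

In parts 2 and 4, Proposition 3.2 gives certificates of a fixed degree $r$ for all the numbers $p^\star-\epsilon$. By diagonalizing Gram matrices, we may let the index $l$ in Definition 3.1 take at most $\dim\mathbb C\langle x\rangle_r$ values. The pairs consisting of $\epsilon$ and such a certificate then form a semialgebraic set.

The infimum of the size is thus a semialgebraic function of $\epsilon$. By [14, Proposition 2.6.1] it is $O(\epsilon^{-a})$ for some $a>0$ as $\epsilon\to0$. Apply (3.4) with $\epsilon=K^{-1/(2a)}$, or (3.3) with $\epsilon=(\log K)^{-1/(2a)}$. ∎

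The next bound does not assume that any level is exact.

**Corollary 3.8.** *Let the problem have coefficients in $\mathbb Q[i]$ and degrees at most $2k$, and let $1-x_i^2\in\Sigma_k$. Let $N\ge2$ bound its bit length and $\dim\mathbb C\langle x\rangle_{2k}$. There is an absolute constant $\alpha$ such that, for $0<\epsilon\le\frac12$ and $E=\epsilon^{-2^{N^\alpha}}$,*

$$p^K\ge p^k_{\rm st}-\epsilon\quad\text{for }K\ge E,\qquad\qquad p^K\ge p^k_{\rm op}-\epsilon\quad\text{for }K\ge2^E.$$

*Proof.* We can take $r=O(k)$. By Lemma 2.1, we may assume that the strengthened value exceeds $-\|f\|$. Choose a rational $\theta$ with denominator $O(1/\epsilon)$, smaller than that value and within $\epsilon/2$ of it.

Write positive matrices as $PP^\dagger$. The certificate for $\theta$ and the matrices $B_i$ then solve a real system of $N^{O(1)}$ quadratic equations in $N^{O(1)}$ unknowns. Its coefficients can be taken to be integers of bit size $b=N^{O(1)}+O(\log\frac1\epsilon)$.

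A solvable system of this kind has a solution of norm at most $2^{b\,2^{N^{O(1)}}}$ [15]. This bounds $\Lambda$ and $\beta$, and Theorem 3.3 completes the proof. ∎

## 4 Sharpness

To bound $p^K$ from above, we use symmetric operators on an inner product space, together with a unit vector $\psi$. Suppose that the equality constraints hold, and that each $g_i$ is non-negative as a quadratic form on $\mathbb C\langle x\rangle_K\psi$. Then $p^K\le\langle\psi|f|\psi\rangle$. We call this a *model of level $K$*.

Below, a non-Hermitian variable or equation stands for its two Hermitian parts. The symbol $\equiv$ denotes equality modulo the ideal of the equality constraints. We repeatedly use Khachiyan's chain of squarings (see [16]),

$$y_{i+1}=y_i^2,\qquad i=0,\dots,m-1.\tag{4.1}$$

By the Cauchy–Schwarz inequality, $\sigma(y_m)\le0$ forces $\sigma(y_i)=0$ for all $i$, already at level one.

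### 4.1 State optimality conditions

**Theorem 4.1.** *For every $m\ge1$ there are Archimedean problems with $p^\star=0$ and the following properties.*

1. *The value $0$ has a state certificate of bounded degree and size $O(m)$, and $p^K\le-e^{-K/m}$.*
2. *There are $m+4$ variables, $p^2_{\rm st}=0$, and $p^K\le-\frac12(2K)^{-1/(2^m-1)}$.*

*Proof.* (1) Minimize $f=x$ subject to

$$u^*u=uu^*=1,\qquad1-x^2\ge0,\qquad u^*xu=(1+1/m)\,x.$$

The point $x=0$, $u=1$ is feasible. The choice $J=\sqrt m\,u$, $G=\frac12J^*J$ gives $\mathcal G(f)\equiv f$, which is the required certificate.

For the model, take finitely supported sequences on $\mathbb Z$, with $\psi=e_0$, $ue_j=e_{j+1}$ and $xe_j=-(1+1/m)^{j-K}e_j$. The inequality constraint holds on the span of the $e_j$ with $|j|\le K$. Hence $p^K\le-(1+1/m)^{-K}\le-e^{-K/m}$.

(2) Minimize $f=b-y_0$ subject to (4.1) and

$$u^*u=uu^*=1,\quad0\le b\le1,\quad0\le y_i\le1,\quad u^*y_0u=y_0,\quad u^*bu=b-y_m.$$

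Condition (2.3) with $J=u$ gives $\sigma(y_m)\le0$. Hence $\sigma(y_0)=0$ and $\sigma(f)\ge0$. The value $0$ is attained at $b=y_i=0$, $u=1$.

For the model, let $y_0$ be the scalar $\epsilon=(2K)^{-1/(2^m-1)}$, so that $y_m=\epsilon/(2K)$. Put $\psi=e_0$, $ue_j=e_{j-1}$ and $be_j=(K+j)\,y_m\,e_j$. Then $0\le b\le1$ for $|j|\le K$, and the objective equals $-\epsilon/2$. ∎

### 4.2 Operator optimality conditions

**Theorem 4.2.** *There are constants $k_0$ and $c_0>0$ such that, for every $m\ge1$, there are Archimedean problems with $m+O(1)$ variables, $p^\star=0$, and the following properties for $K\ge k_0$.*

1. *The value $0$ has a certificate of bounded degree and size $O(2^m)$, and $p^K\le-c_0K^{-2/2^m}$.*
2. *$p^{k_0}_{\rm op}=0$, and $p^K\le-\frac12\,(c_0/\log K)^{1/(2^m-1)}$.*

**Remark 4.3.** The first parts of Theorems 4.1 and 4.2 show that both exponents in Theorem 3.3 have the right dependence on $\Lambda$.

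The second parts concern a fixed level, so the strengthened SDP has size polynomial in $m$. Yet the vanilla error stays at least $\frac14$ up to levels

$$2^{2^m-2}\qquad\text{and}\qquad2^{2^{2^m-O(1)}},$$

respectively. No exponential can therefore be removed from Corollary 3.8.

For the proof we need a variable $z$ that an admissible field expands at a uniform rate. Since $z$ is bounded, it must vanish. The point is to arrange that the vanilla hierarchy detects this only slowly.

**Lemma 4.4.** *There are Archimedean constraints with coefficients in $\mathbb Q[i]$, including $z\ge0$ for one variable $z$, and a constant $c\in(0,1]$, such that:*

1. *some admissible $q$ has $\delta_qz=z$;*
2. *there is a feasible scalar point with $z=0$;*
3. *for every $K\ge1$ and $0<\zeta\le c/K^2$, there is a model of level $K$ in which $z$ is the scalar $\zeta$.*

*Proof.* We first construct a polynomial flow with a uniformly expanding direction. The expansion is expressed through a quadratic form, as in Lewowicz [17].

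Let $\mathcal M$ be the unit tangent bundle of a closed oriented hyperbolic surface. It has a global coframe $\omega_+,\omega_0,\omega_-$ whose Lie derivatives along the geodesic flow are $\omega_+,0,-\omega_-$. Being parallelizable, $\mathcal M$ embeds in some $\mathbb R^d$ with trivial normal bundle. Identify a tubular neighborhood with $\mathcal M\times\mathbb R^{d-3}$, with normal coordinate $\nu$. On the compact set $\Omega=\{|\nu|\le2\}$, let $F$ be the geodesic vector field plus $-\nu\cdot\partial_\nu$, and put

$$g=1-|\nu|^2,\qquad Q=\omega_+^2-\omega_0^2-\omega_-^2-|d\nu|^2.$$

Then $Fg+2g=2$. Moreover, the Lie derivative $Q'$ of $Q$ along $F$ satisfies $Q'-Q=\omega_+^2+\omega_0^2+3\omega_-^2+3|d\nu|^2$. In the coordinates of $\mathbb R^d$, with $DF$ the Jacobian matrix, we have $Q'=\sum_jF_j\partial_jQ+(DF)^TQ+Q\,DF$, and

$$Fg+2g>0,\qquad Q'-Q\succ0\qquad\text{on }\Omega.\tag{4.2}$$

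Extend $F,Q,g$ smoothly to $\mathbb R^d$, with $g\le-1$ outside $\Omega$. Choose an integer $R$ with $\Omega\subset\{|x|<R\}$, and approximate all three in $C^1(\{|x|\le2R\})$ by polynomials with rational coefficients. Then subtract a high even power of $|x|/R$ from $g$. We obtain polynomials, again called $F,Q,g$, for which (4.2) holds and $\{g\ge0\}\subset\Omega$. If the approximation is close enough, there are also $x^0,e\in\mathbb R^d$ with $g(x^0)>0$ and $e^TQ(x^0)e=2$.

We now define the constraints. Take Hermitian variables $x_1,\dots,x_d,b,z$, and abbreviate $V_j=i[b,x_j]$. Regard commutative polynomials as Hermitian ones by symmetrizing. Impose

$$[x_i,x_j]=[V_i,x_j]=0,\qquad g(x)\ge0,\qquad1-b^2\ge0,\qquad0\le z\le V^TQ(x)V.$$

Since $\{g\ge0\}$ is compact, the quadratic module generated by the single polynomial $g$ is Archimedean [18]. The remaining inequalities bound $b$ and $z$, so the whole system is Archimedean. The point $x=x^0$, $b=z=0$ proves property 2.

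Define $\delta=\delta_q$ by $\delta x=F(x)$, $\delta b=0$ and $\delta z=z$. Because the $V_j$ commute with the $x_i$, we have $\delta V\equiv DF(x)V$. It follows that $\delta$ preserves the ideal, and that

$$\delta(V^TQV-z)-(V^TQV-z)\equiv V^T(Q'-Q)V.$$

By [19], a symmetric matrix polynomial that is positive definite on $\{g\ge0\}$ equals $P_0^TP_0+gP_1^TP_1$ for some matrix polynomials $P_0,P_1$. By (4.2), both $V^T(Q'-Q)V$ and $\delta g+2g$ therefore lie in $\Sigma$. The constraints $z\ge0$ and $1-b^2\ge0$ clearly satisfy (2.4). This proves property 1.

For property 3, let $\hat x,\hat p$, with $[\hat x,\hat p]=i$, act on the span of the oscillator states $|0\rangle,|1\rangle,\dots$ Put $\psi=|0\rangle$, $\kappa=\zeta^{1/4}$, and

$$x_j=x_j^0+\kappa e_j\hat x,\qquad b=\kappa\hat p,\qquad z=\zeta.$$

Then $V_j=\kappa^2e_j$ is a scalar, so the equalities hold. Up to positive factors, the inequality constraints become fixed polynomials in $\kappa\hat x$ or $\kappa\hat p$ with positive constant terms.

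The space $\mathbb C\langle x,b,z\rangle_K\psi$ lies in the span of $|0\rangle,\dots,|K\rangle$. On that span, $\hat x^j$ and $\hat p^j$ have norm $O(K^{j/2})$ for each fixed $j$. All inequalities thus hold once $\kappa^2K$ is below a suitable constant. ∎

*Proof of Theorem 4.2.* In both parts we start from the constraints and the field $q$ of Lemma 4.4.

(1) Add (4.1) and $y_m=z$, and minimize $f=-y_0$. The problem remains Archimedean. Extend $q$ by $\delta_qy_i=2^{i-m}y_i$, which multiplies each new equation by a scalar. Then $f=\delta_{2^mq}f$ is a certificate for $0$ of size $O(2^m)$. The model with $\zeta=c/K^2$ and scalar $y_0=\zeta^{1/2^m}$ gives the bound on $p^K$.

(2) Add Hermitian variables $a,w,y_0,\dots,y_m$, all constrained to lie between $0$ and $1$, and non-Hermitian variables $u,v$. Impose (4.1) and

$$u^*u=v^*v=1,\qquad u^*y_mu=v^*y_mv=y_m,$$

$$v^*wv\le z,\qquad u^*wu\le2w,\qquad u^*au\le a+w-y_m.$$

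Minimize $f=v^*av-y_0-2z$. The value $0$ is attained by extending the scalar point of Lemma 4.4 with $u=v=1$ and $a=w=y_i=0$.

Extend $\delta=\delta_q$ by $\delta w=u^*wu-w$ and $\delta a=u^*au-a$, and let it vanish on $u,v$ and the $y_i$. We have

$$\delta(z-v^*wv)=(z-v^*wv)+v^*(2w-u^*wu)v.$$

Every other inequality $\gamma\ge0$ involving $a$ or $w$ satisfies $\delta\gamma+\gamma\equiv u^*\gamma u$. So the extended field is admissible. Moreover,

$$-\delta f-y_m-z\equiv v^*(a+w-y_m-u^*au)v+(z-v^*wv).$$

At a level independent of $m$, condition (2.5) therefore gives $\sigma(y_m+z)\le0$. Hence $\sigma(z)=\sigma(y_0)=0$, and $\sigma(f)=\sigma(v^*av)\ge0$.

For the model, put $T=\lceil\log_2(K^2/c)\rceil$ and $\epsilon=(2T)^{-1/(2^m-1)}$. Take the model of Lemma 4.4 with $\zeta=2^{-T}$, and tensor it with $\bigoplus_{j\ge0}\ell^2$. Let $u$ shift the $j$-th summand to the next one, and let $v$ be an isometry of the whole direct sum into summand $0$. Take $y_0=\epsilon$, so that $y_m=\epsilon/(2T)$. On summand $j$, put

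$$w=\min(2^{j-T},1),\qquad a=y_m\max(T-j,0).$$

All new constraints hold as operator relations. For the last inequality, note that $a$ decreases by $y_m$ from one summand to the next while $j<T$, and that $w=1$ afterwards. The objective equals $\epsilon/2-\epsilon-2\zeta\le-\epsilon/2$. Since $T=O(\log K)$, the claim follows. ∎

## 5 Applications

### 5.1 Many-body quantum systems

For a spin Hamiltonian, the variables are Pauli operators and the constraints are the Pauli relations [1, Section 6.1]. In this setting the state optimality conditions can replace an SDP of exponential size by one of polynomial size.

**Theorem 5.1.** *There are constants $k_0$ and $c>0$ and, for infinitely many $n$, Hamiltonians on $n$ qubits with ground state energy $1$, such that*

$$p^{k_0}_{\rm st}=1,\qquad\qquad p^K\le1/n\quad\text{for }k_0\le K\le cn.$$

*Each term acts on boundedly many qubits, each qubit occurs in boundedly many terms, and the couplings lie between $n^{-O(1)}$ and $1$. The bound on $p^K$ persists if the equations $\sigma([H,s])=0$ are added.*

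We combine Grigoriev's lower bound for parity constraints [20] with a weak field that breaks their symmetry. That such constraints become easy once one may flip cycles is known in propositional proof complexity [21].

*Proof.* The zig-zag construction [22] gives regular multigraphs $\Gamma_1,\Gamma_2,\dots$ of a fixed degree, with edge expansion at least some $h>0$. For a constant $D$, the vertex set of $\Gamma_t$ is $V_t=\{1,\dots,D\}^t$. Deleting the last symbol of a vertex gives its *parent*. The parents of adjacent vertices of $\Gamma_{t+1}$ are joined by a walk of length two in $\Gamma_t$.

Take $\Gamma_1,\dots,\Gamma_L$ without their loops, add the empty word as a root, and join every vertex to its parent by a *tree edge*. Put a qubit on every edge, so that $n=\Theta(|V_L|)$. Let $\chi_v=-1$ at one vertex of $V_L$, and $\chi_v=1$ elsewhere. Define

$$h_v=\tfrac12\Big(1-\chi_v\prod_{e\ni v}Z_e\Big),\qquad n_e=\tfrac12(1-Z_e),$$

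$$H=\sum_vh_v+\eta\sum_{t=1}^L3^t\sum_{e\in\Gamma_t}n_e,\qquad\eta=3^{-L}n^{-2}.$$

Since $\prod_v(1-2h_v)=-1$, we have $H\ge1$. Equality holds when all $Z_e=1$.

*The strengthened hierarchy.* A positive operator on boundedly many qubits is a square of bounded degree. Hence every feasible $\sigma$ respects local operator inequalities, from some constant level on.

For $e\in\Gamma_t$, add modulo $2$ the edge $e$, the tree edges from its endpoints to their parents, and the walk joining those parents (empty if $t=1$). The resulting edge set has even degree at every vertex. Let $X$ flip its qubits, so that $X$ commutes with every $h_v$. For $J=Xn_e$,

$$J^*HJ-\tfrac12\{H,J^*J\}=n_e(XHX-H)\le\eta\,(-3^t+2\cdot3^{t-1})\,n_e.$$

Thus (2.3) gives $\sigma(n_e)=0$ for all non-tree edges.

For a non-root vertex $v$, let $e(v)$ be the edge to its parent. Put $d_v=\frac12\big(1-Z_{e(v)}\prod_u\chi_u\big)$, where $u$ runs over $v$ and its descendants. At the root, put $d_v=1$. These commuting projections satisfy the local inequalities

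$$d_v\le h_v+\sum_{u\text{ child of }v}d_u+\sum_{\text{non-tree }e\ni v}n_e.$$

Indeed, if the right-hand side vanishes, the parity constraint at $v$ forces $d_v=0$, and at the root it gives a contradiction. Summing over $v$ yields $1\le\sum_v\sigma(h_v)=\sigma(H)$.

*The vanilla hierarchy.* Let $2K<h|V_L|/4$. Define $\sigma$ by first taking the diagonal part of an operator, and then setting $Z_e=1$ for $e\notin\Gamma_L$. It remains to evaluate $Z_A=\prod_{e\in A}Z_e$ for sets $A$ of at most $2K$ edges of $\Gamma_L$. If $A$ is a cut of $\Gamma_L$, its smaller side $S$ has fewer than $|V_L|/4$ vertices, and we set $\sigma(Z_A)=\prod_{v\in S}\chi_v$. Otherwise we set $\sigma(Z_A)=0$.

Call two sets of at most $K$ edges equivalent if their symmetric difference is a cut. The symmetric difference of two smaller sides has fewer than $|V_L|/2$ vertices, so it is again a smaller side. On each equivalence class, the moment matrix is therefore positive of rank one, and it vanishes between classes.

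If $\deg a\le K$, the diagonal part of $a^*a$ is a sum of squares of diagonal polynomials of degree at most $K$. So $\sigma$ is feasible. It satisfies $\sigma(h_v)=0$ for all $v$, and hence $\sigma(H)\le\eta3^Ln=1/n$. Finally, $[H,s]$ has zero diagonal part. ∎

For a fixed translation-invariant Hamiltonian, there is an analogue of (3.4) in the thermodynamic limit. Let $\mathsf T_j$ be the translations of $\mathbb Z^d$, and let $H=\sum_j\mathsf T_j(h)$ with $h$ local. Write $a\sim a'$ if $a-a'$ is a finite sum of terms $\mathsf T_j(b)-b$ with $b$ local. A dual solution of the translation-invariant SDP of [1, 4] is a relation

$$h-\theta\sim S+\mathcal L_0(H),\tag{5.1}$$

where $S\ge0$ is local and $\mathcal L_0$ is a local Lindblad generator. Let $e_R$ be the minimum of $\rho(h)$ over states $\rho$ that are translation invariant within the box $[-R,R]^d$. This bound uses no optimality conditions.

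**Proposition 5.2.** *If (5.1) holds, then $e_R\ge\theta-O(e^{-cR})$ for some $c>0$.*

*Proof.* Let $\mathcal L$ be the sum of the translates of $\mathcal L_0$. It generates a semigroup of unital completely positive maps that commutes with translations. By the Lieb–Robinson bound [23], there are $v,\mu>0$ such that, for each local $b$, the operator $e^{t\mathcal L}b$ is within $O(e^{vt-\mu R})$ of one supported in $[-R,R]^d$.

Let $\rho$ be feasible for $e_R$, and put $\phi(t)=\rho(e^{t\mathcal L}h)-\theta$. Since $\mathcal L(h)\sim\mathcal L_0(H)$, relation (5.1) gives $\phi-\phi'\ge-O(e^{vt-\mu R})$. The function $\phi$ is bounded, so

$$\phi(0)=e^{-T}\phi(T)+\int_0^Te^{-t}(\phi-\phi')\,dt\ge-O\big(e^{-T}+e^{vT-\mu R}\big).$$

Take $T=\mu R/(2v)$. ∎

The exact energy density can therefore have a certificate only if the bounds $e_R$ already converge to it exponentially fast.

### 5.2 Quantum Bell inequalities

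For Bell functionals with two outcomes, the "NPA+KKT" hierarchy of [1, Section 6.2] imposes $A_x^2=B_y^2=1$ but also uses variations that violate these equations. Besides (2.3), it demands that the derivative of $f$ have non-negative expectation in each direction

$$q_x=-(G_x^*A_x+A_xG_x),$$

where $G_x$ lies in Alice's algebra and $G_x+G_x^*$ is a sum of squares. The same is demanded for Bob. These directions need not be admissible, but our bounds still apply.

**Proposition 5.3.** *Parts 3 and 4 of Theorem 3.7 hold for the NPA+KKT hierarchy, with dual solutions of that hierarchy as certificates.*

*Proof.* Work in the group algebra generated by the observables. Use reduced words as the basis, and a single block $\gamma_0=1$. Lemma 2.1 holds with $\beta=0$.

Define $\delta$ by applying the Leibniz rule to reduced words and extending linearly. Then $\delta(1)=0$, and $\delta f$ is the derivative of the Bell polynomial $f$. Observe that

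$$-\{A_x,q_x\}=(G_x+G_x^*)+A_x(G_x+G_x^*)A_x=\sum_lt_{xl}^*t_{xl}$$

for some $t_{xl}$ in Alice's algebra, and likewise for Bob.

Let $w$ be a non-empty reduced word of one party, with last letter $x(w)$. Let $\partial_w$ delete the prefix $w$ from that party's part of a word, and annihilate words without that prefix. Each cancellation in a product $u^*v$ removes from the Leibniz sum one term containing $\{A_x,q_x\}$, or its analogue for Bob. Hence

$$\delta(a^*a)=(\delta a)^*a+a^*(\delta a)+\sum_{w,l}\big(t_{x(w)l}\,\partial_wa\big)^*\big(t_{x(w)l}\,\partial_wa\big).$$

This is again of the form (3.5). A word of degree $D$ has at most $D$ such prefixes, so Lemma 3.5 holds once $\max_x\sum_l\|t_{xl}\|^2$ is added to $\Lambda$. The proofs of Proposition 3.2, Lemma 3.6 and Theorems 3.3 and 3.7 now apply unchanged. ∎

## 6 Conclusion

We have determined the worst-case gain from the first-order optimality conditions that hold in all NPO problems. State optimality can turn an arbitrarily slow polynomial rate into finite convergence, and operator optimality can do so for an arbitrarily slow polylogarithmic rate. Neither can do more. A lower bound on the error of the vanilla hierarchy thus becomes a way to prove that the strengthened one never terminates.

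Apart from Section 5.2, we have not treated the variants of the KKT conditions in [1] that need a constraint qualification. We also leave open whether a Bell inequality can realize the logarithmic gain, and whether the energy gap in Theorem 5.1 can be made extensive.

## References

[1] M. Araújo, I. Klep, A. J. P. Garner, T. Vértesi, M. Navascués, *First-order optimality conditions for non-commutative optimization problems*, arXiv:2311.18707.

[2] J. W. Helton, S. McCullough, *A Positivstellensatz for non-commutative polynomials*, Trans. Amer. Math. Soc. 356 (2004).

[3] S. Pironio, M. Navascués, A. Acín, *Convergent relaxations of polynomial optimization problems with noncommuting variables*, SIAM J. Optim. 20 (2010).

[4] H. Fawzi, O. Fawzi, S. O. Scalet, *Certified algorithms for equilibrium states of local quantum Hamiltonians*, Nat. Commun. 15 (2024).

[5] J. Wang, D. Jansen, I. Frérot, M.-O. Renou, V. Magron, A. Acín, *Scalable ground-state certification of quantum spin systems via structured noncommutative polynomial optimization*, arXiv:2604.01555.

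[6] J. Nie, *An exact Jacobian SDP relaxation for polynomial optimization*, Math. Program. 137 (2013).

[7] L. Baldi, B. Mourrain, *On the effective Putinar's Positivstellensatz and moment approximation*, Math. Program. 200 (2023).

[8] A. Taveira Blomenhofer et al., *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638.

[9] I. Klep, N. Leijenhorst, V. Magron, *Quantitative semidefinite certificates for ground-state energies of Pauli Hamiltonians*, arXiv:2605.29959.

[10] A. Almasi, D. Bugár, C. Rouzé, P. Brown, *Convergence rates of sum-of-Hermitian-squares hierarchies for the Pauli algebra*, arXiv:2606.04940.

[11] M. Fanizza, L. Kroell, A. Mehta, C. Paddock, D. Rochette, W. Slofstra, Y. Zhao, *The NPA hierarchy does not always attain the commuting operator value*, arXiv:2510.04943.

[12] C.-F. Chen, H.-Y. Huang, J. Preskill, L. Zhou, *Local minima in quantum systems*, Proc. STOC (2024).

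[13] G. Lindblad, *On the generators of quantum dynamical semigroups*, Commun. Math. Phys. 48 (1976).

[14] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[15] S. Basu, M.-F. Roy, *Bounding the radii of balls meeting every connected component of semi-algebraic sets*, J. Symbolic Comput. 45 (2010).

[16] G. Pataki, A. Touzov, *How do exponential size solutions arise in semidefinite programming?*, SIAM J. Optim. 34 (2024).

[17] J. Lewowicz, *Lyapunov functions and topological stability*, J. Differential Equations 38 (1980).

[18] K. Schmüdgen, *The K-moment problem for compact semi-algebraic sets*, Math. Ann. 289 (1991).

[19] C. W. Scherer, C. W. J. Hol, *Matrix sum-of-squares relaxations for robust semi-definite programs*, Math. Program. 107 (2006).

[20] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci. 259 (2001).

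[21] S. Buss, N. Thapen, *DRAT and propagation redundancy proofs without new variables*, Log. Methods Comput. Sci. 17 (2021).

[22] O. Reingold, S. Vadhan, A. Wigderson, *Entropy waves, the zig-zag graph product, and new constant-degree expanders*, Ann. of Math. 155 (2002).

[23] B. Nachtergaele, A. Vershynina, V. A. Zagrebnov, *Lieb–Robinson bounds and existence of the thermodynamic limit for a class of irreversible quantum dynamics*, Contemp. Math. 552 (2011).
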